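# The Limits of Double Robustness for Functional Longitudinal Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying (2025) proposes a doubly robust formula for treatments that vary in continuous time. It requires one of two nuisance processes to be exactly correct. We study what any estimator can achieve when the g-computation process has uniform error $\varepsilon$ and the inverse probability weight has relative $L^2$ error $\delta$. Outcomes are bounded, weights lie in $[1/2,2]$, and risks are worst-case.

For unrestricted covariates recorded on a finite grid, we attach to every treatment regime an effective number of decisions $N$. If an estimator must also work when only the weight is correct, its best large-sample error is of order $\delta\,\{\mathbb E\min(1,\varepsilon^2N)\}^{1/2}$, provided $\delta$ is at most the second factor. Double robustness is stable uniformly over grids if and only if $N$ is bounded in probability. The usual rate $\varepsilon\delta$ holds uniformly if and only if $\mathbb EN$ is bounded.

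For regimes that are conditionally atomless on every time interval, such as Brownian motion, this error tends to exactly $\delta/2$ as the grid is refined, for every $0<\varepsilon\le\delta/2$. For these regimes and continuously monitored covariates with Brownian noise and bounded drift, the minimax rate under both error bounds is $\min\{\varepsilon,\ \delta\sqrt\varepsilon+n^{-1/2}\}$. With equal nuisance rates, root-$n$ estimation then requires $n^{-1/3}$ in place of $n^{-1/4}$.

## 1 Introduction

Infusion pumps and wearable sensors produce treatment and covariate records that are best viewed as curves. Ying (2025) develops a causal framework for such functional longitudinal data. Its target is the mean outcome under a stochastic treatment regime $\mathbb G$. Theorem 3 of that paper states, under a limit-interchange condition, that a doubly robust formula returns this mean if either the g-computation process $H$ or the weighting process $Q$ is correct.

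Fitted processes are rarely exactly correct. With a fixed number of visits this does little harm, because the bias is at most a constant times the product of the two errors. One accurate fit then gives consistency, and two fits with error $n^{-1/4}$ give the root-$n$ rate. It is natural to hope that the functional formula, or some better one, has the same property.

We show that no formula does, and we find what replaces the product. Let $\varepsilon$ be the uniform error for $H$ and $\delta$ the relative $L^2$ error for $Q$. All results concern worst-case risk, with bounded outcomes and weights in $[1/2,2]$.

1. **Every regime.** For unrestricted covariates recorded on a grid, an effective number of decisions $N$ governs the large-sample doubly robust risk. This risk has order $\delta\omega$, where $\omega^2=\mathbb E\min(1,\varepsilon^2N)$, whenever $\delta\le\omega$ or $N$ is a constant of at least one (Theorem 1). This characterizes the regimes for which double robustness survives refinement of the grid (Corollary 1).
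2. **Complete failure.** For regimes that are conditionally atomless on every interval, that risk tends to $\delta/2$ under refinement, for every $0<\varepsilon\le\delta/2$. Making the fit of $H$ more accurate gains nothing (Theorem 2).
3. **A square-root law.** For the same regimes, suppose covariates are monitored continuously and have Brownian noise and bounded drift. Then $\varepsilon\delta$ is replaced by $\delta\sqrt\varepsilon$, and a new estimator attains this bound (Theorem 3).

The mechanism is simple. An error of size $\varepsilon$ in $H$ can hide the effect of one treatment decision. The next covariate reading reveals that effect and resets the error, so the same allowance can be spent again at the next decision.

Section 2 reviews related work. Section 3 gives the models and results, Section 4 works through an example, and Section 5 concludes. The appendices contain the estimators and all proofs.

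## 2 Related Work

**Double Robustness for Non-Functional Longitudinal Studies.** Augmented weighting estimators are developed by van der Laan and Robins (2003) and Bang and Robins (2005). Luedtke et al. (2017) study sequential robustness, and Rytgaard et al. (2022) treat counting processes. These works analyze particular estimators when each subject has finitely many events. Our upper bounds use the classical idea of subtracting a projection onto treatment scores.

**Lower Bounds with Black-Box Fits.** We use the structure-agnostic formulation of Balakrishnan et al. (2023). Jin and Syrgkanis (2025a,b) prove that $\varepsilon\delta+n^{-1/2}$ is optimal for average treatment effects and a broad class of linear functionals of a regression. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the formulation by separating approximation error from stochastic error. These results do not address repeated treatment decisions. Our randomization over many baseline strata follows Robins and Ritov (1997) and Robins et al. (2009).

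**Existing Work in Continuous Time.** The closest warnings are those of Ying (2023) and Wang et al. (2024). In event-time problems, they note that the remainder of a doubly robust estimator is a Stieltjes integral of one error against another, so that the usual product condition needs strengthening. Our bounds apply to all estimators and have a different source. In our setting the product rule holds for step-function treatments with a finite mean number of jumps, and what breaks it is the amount of randomization in the target regime.

In reinforcement learning, Baird (1994) and Tallec et al. (2019) observe that differences between action values vanish with the time step and can be swamped by approximation error. Our constructions rest on the same intuition. To our knowledge, the characterization by $N$, the exact limit $\delta/2$ and the rate in Theorem 3 are new.

## 3 Proposed Method

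### 3.1 Preparation

Follow-up runs over $[0,1]$, without death or censoring.

- The treatment $A(t)$ is a càdlàg Euclidean process with nonrandom $A(0)$. Its history is $\bar A(t)$. A *regime* $\mathbb G$ is a probability law on treatment paths.
- We observe a baseline covariate $Z\in[0,1]$ and a covariate process $L(t)\in\mathbb R^d$, which includes the outcome.
- The $\sigma$-field $\mathscr G_0$ is trivial. For $t>0$, $\mathscr G_t$ is generated by $Z$, $\bar A(t)$ and $\{L(s):s<t\}$.
- The outcome $\nu$ is a known function of the data, with $|\nu|\le1$.

In each model below, the observed law $P$ determines an equivalent target law $P_{\mathbb G}$, with expectation $\mathbb E_{\mathbb G}$. Following Ying (2025), put
$$
\psi(P)=\mathbb E_{\mathbb G}\nu,\qquad H(t)=\mathbb E_{\mathbb G}(\nu\mid\mathscr G_t),\qquad Q=\frac{dP_{\mathbb G}}{dP}.
$$
Thus $H(0)=\psi$, and $Q$ is the terminal value of the weighting process.

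### 3.2 Assumptions

We consider two alternative models.

**Assumption 1 (Recorded covariates, model $\mathcal M_\Delta$).** Fix a partition $\Delta:0=t_0<\dots<t_K=1$. The covariate is a right-continuous step process that changes only at these times. Let $A_j$ be the treatment segment on $(t_{j-1},t_j]$, and let $g_j$ be its conditional law under $\mathbb G$ given the earlier segments.

Under $P_{\mathbb G}$, the segment $A_j$ has law $g_j$ given the whole past, and the covariates follow arbitrary kernels. The observed law is $dP=D_K\,dP_{\mathbb G}$. Here the *treatment mechanism* $D$ consists of $\mathscr G_{t_j}$-measurable functions $D_j\in[1/2,2]$ with $D_0=1$ and $\int D_j\,g_j(dA_j)=D_{j-1}$ identically.

In other words, $P$ has the same covariate kernels as $P_{\mathbb G}$ and has treatment kernels $(D_j/D_{j-1})g_j$. So $P_{\mathbb G}$ is the usual g-formula.

**Assumption 2 (Continuously monitored covariates, model $\mathcal M_\Lambda$).** Fix $\Lambda\ge1$. Under a reference law $P_0$, let $Z$ be uniform, $A\sim\mathbb G$, and $L$ a standard Brownian motion, all independent. Let $(\mathscr F_t)$ be the usual augmentation of their filtration. Then
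$$
dP_{\mathbb G}=\mathcal E_1(b)\,dP_0,\qquad dP=D_1\,dP_{\mathbb G},\qquad 
\mathcal E_t(b)=\exp\Big(\int_0^tb\cdot dL-\tfrac12\int_0^t|b|^2ds\Big).
$$
The drift $b$ is any predictable process with $|b|\le\Lambda$. The *treatment mechanism* $D$ is any $P_0$-martingale with values in $[1/2,2]$, $D_0=1$ and $[D,L]=0$.

The condition $[D,L]=0$ says that $D$ leaves the covariate dynamics unchanged. By Girsanov's theorem, $B=L-\int b\,dt$ is a Brownian motion under both $P$ and $P_{\mathbb G}$. In particular, $P$ determines $b$ and hence $P_{\mathbb G}$. Both $b$ and $D$ may depend on the entire past, so feedback can occur at every instant.

A *fit* consists of a $\mathscr G_t$-adapted process $\hat H$ with values in $[-1,1]$ and a treatment mechanism $\hat D$. The fitted weight $\hat Q$ is the reciprocal of the terminal value of $\hat D$. We regard the fit as fixed, as if it came from a separate sample. For $0<\varepsilon\le1$ and $0<\delta\le1/2$, define the following subsets of the model:
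$$
\mathcal P=\Big\{P:\ \sup_t\|\hat H(t)-H(t)\|_{L^\infty(P)}\le\varepsilon,\ \ \|\hat Q/Q-1\|_{L^2(P_{\mathbb G})}\le\delta\Big\},\qquad
\mathcal P^{\rm dr}=\mathcal P\cup\{P:Q=\hat Q\}.
$$

**Definition 1 (Minimax risks).** For $n$ independent subjects, let
$$
\mathcal R_n=\sup_{\nu,\ \text{fit}}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P}\mathbb E_P|\hat\psi-\psi(P)|.
$$
The estimator may depend on the model, $\nu$, the fit, $\varepsilon$ and $\delta$. The *doubly robust risk* $\mathcal R_n^{\rm dr}$ is defined with $\mathcal P^{\rm dr}$ in place of $\mathcal P$. Both are nonincreasing in $n$, and we write $\mathcal R_\infty$ and $\mathcal R_\infty^{\rm dr}$ for their limits.

The second risk measures what double robustness promises. A single estimator should work when $\hat H$ is accurate, and also when $\hat Q$ is correct and $\hat H$ is arbitrary.

### 3.3 Double robustness for an arbitrary regime

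**Definition 2 (Effective number of decisions).** Let $p_j$ be the probability that two independent draws from $g_j$ differ. It is a function of $\bar A(t_{j-1})$. Put
$$
N_\Delta=\sum_{j=1}^Kp_j,\qquad \omega_\Delta(\varepsilon)=\big\{\mathbb E_{\mathbb G}\min(1,\varepsilon^2N_\Delta)\big\}^{1/2}.
$$
Call $\mathbb G$ *diffuse* if, for all $s<t$, the conditional law of $\bar A(t)$ given $\bar A(s)$ is almost surely atomless.

Some examples are as follows.

- If the dose moves by independent fair signs at $K_0$ fixed visits belonging to $\Delta$, then $N_\Delta=K_0/2$.
- If $A$ is a Poisson process of rate $\kappa$, then $N_\Delta=\sum_j(1-e^{-2\kappa(t_j-t_{j-1})})\le2\kappa$.
- If $\mathbb G$ is diffuse, then $N_\Delta=K$. Brownian motion, its integral, and Ornstein–Uhlenbeck processes started from a fixed dose are diffuse.

**Theorem 1 (Doubly robust risk for every regime).** *Under Assumption 1, write $\omega=\omega_\Delta(\varepsilon)$. For every $\mathbb G$ and $\Delta$,*
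$$
\tfrac1{64}\,\omega\min(\delta,\omega)\ \le\ \mathcal R^{\rm dr}_\infty\ \le\ 23\,\delta\omega .
$$
*If $N_\Delta$ is nonrandom and at least one, the lower bound improves to $\delta\omega/64$.*

The upper bound comes from the usual augmented estimator, with the augmentation switched off after $\varepsilon^{-2}$ effective decisions.

**Corollary 1 (When double robustness survives refinement).** *Fix $\mathbb G$ and consider the models $\mathcal M_\Delta$.*

1. *For any fixed $\delta$, $\sup_\Delta\mathcal R^{\rm dr}_\infty\to0$ as $\varepsilon\to0$ if and only if the family $\{N_\Delta\}$ is bounded in $\mathbb G$-probability.*
2. *There is a constant $C$ with $\mathcal R^{\rm dr}_\infty\le C\varepsilon\delta$ for all $\Delta,\varepsilon,\delta$ if and only if $\sup_\Delta\mathbb E_{\mathbb G}N_\Delta<\infty$.*
3. *If $A$ is a step function with a finite random number $J$ of jumps, then $\omega_\Delta(\varepsilon)^2\le6\,\mathbb E_{\mathbb G}\min(1,\varepsilon^2J)$. Hence the conditions in part 1 hold, and those in part 2 hold if $\mathbb E_{\mathbb G}J<\infty$.*

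Regular and irregular treatment schedules therefore retain double robustness however often covariates are recorded. Diffuse regimes do not, and for them we obtain the exact limit.

**Theorem 2 (Failure for diffuse regimes).** *Under Assumption 1, let $\mathbb G$ be diffuse. Fix $\varepsilon$ and $\delta$, and take any sequence of partitions with $K\to\infty$. Then*
$$
\tfrac18\min(\varepsilon,\delta)\le\liminf\mathcal R_\infty\le\limsup\mathcal R_\infty\le\min(\varepsilon,\delta).
$$
*If $0<\varepsilon\le\delta/2$, then also*
$$
\lim\mathcal R^{\rm dr}_\infty=\delta/2 .
$$

By the first statement, no combination of the two fits improves on the better one by more than a constant factor. For the second, take any positive sequence $\varepsilon_n\to0$, for instance $e^{-n}$, and keep $\delta$ fixed. On sufficiently fine grids there are then fits for which no estimator is uniformly consistent over $\mathcal P^{\rm dr}$.

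### 3.4 Continuous monitoring: a square-root law

The examples behind Theorem 2 have covariates that respond very quickly to treatment. A bound on the speed of response restores part of double robustness.

**Theorem 3 (Minimax rate with bounded drift).** *Under Assumption 2, let $\mathbb G$ be diffuse and put $\omega_\Lambda=\min(1,\sqrt{\Lambda\varepsilon})$. Then, up to universal constants and for every $n\ge1$,*
$$
\mathcal R_n\asymp\min\big\{\varepsilon,\ \delta\omega_\Lambda+n^{-1/2}\big\},\qquad 
\mathcal R^{\rm dr}_\infty\asymp\delta\omega_\Lambda .
$$
*The upper bounds hold for every regime, diffuse or not.*

For fixed $\Lambda$ and $\varepsilon=\delta=n^{-\alpha}$, the root-$n$ rate is thus attainable exactly when $\alpha\ge1/3$. When $\Lambda\varepsilon\le1$, the estimator attaining $\delta\sqrt{\Lambda\varepsilon}$ consults $\hat H$ only on a grid of mesh about $\varepsilon/\Lambda$. Unlike the formula of Ying (2025), it does not send the mesh to zero.

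All laws used in our lower bounds satisfy Assumptions 1–4 of Ying (2025), with conditional randomization holding exactly (Appendix B.6). The lower bounds therefore apply to that paper's nonparametric model. They concern $\varepsilon>0$, so they neither use nor contradict its Theorem 3.

## 4 Worked Example

The following example can be computed exactly, so no simulation is needed. The mixture argument in Step 4 is Lemma 1.

**Step 1: the study.** Let $\mathbb G$ be Wiener measure. Record the covariate $K=4032$ times, which corresponds to two weeks of five-minute readings. Let $S_k$ be the sign of the $k$th treatment increment. A subject has unknown signs $u_k(Z)$ that say which direction helps at each step. The covariate starts at zero and moves by $u_k(Z)S_k/20$ at each reading, until it is absorbed at $\pm1$. Take $\nu=L(1)$ and $D_K=1+L(1)/2$. Under this mechanism the physician chooses the helpful direction with probability at most $0.525$.

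**Step 2: the truth and the fit.** Under the target law the covariate is a martingale, so $\psi=0$. The fit $\hat H(t)=L(t-)$, $\hat Q=1$ meets the error bounds with $\varepsilon=0.05$ and $\delta=0.5$. Their product is $0.025$.

**Step 3: the doubly robust formula.** The fit does not depend on the current treatment segment, so the augmentation vanishes. The formula returns $\mathbb E_P\nu=\mathbb E_{\mathbb G}L(1)^2/2$. The symmetric walk has mean absorption time $400$, so by Markov's inequality the bias is at least $(1-400/4032)/2>0.45$.

**Step 4: all other estimators.** Averaging over the signs gives the law of a randomized trial of an inert treatment. In that trial $\hat Q=1$ is correct and $\psi>0.45$. If the signs vary rapidly enough with $Z$, a sample of given size cannot distinguish the two situations. Every estimator therefore has worst-case error above $0.225$ over $\mathcal P^{\rm dr}$, at every sample size.

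## 5 Conclusion

With bounded weights and recorded covariates, the stability of double robustness is decided by the number of random decisions in the target regime. For diffuse regimes it is lost entirely as recording becomes continuous. Brownian covariates with bounded drift recover it at the rate $\delta\sqrt\varepsilon$.

Several questions remain. The two bounds in Theorem 1 need not match when $N_\Delta$ is random or below one and $\delta>\omega$. Our upper bounds use knowledge of $\varepsilon$, and they do not cover censoring or arbitrary continuously recorded covariates. Finally, the lower bounds concern guarantees on the values of $H$. They do not rule out faster rates under stronger guarantees, such as an accurate fit of the covariate drift.

## Appendix A. Formal Formulas

Both estimators are sample means of
$$
\Xi=\hat Q\nu-\hat T .
$$

**Recorded covariates.** Write $\hat H_j=\hat H(t_j)$ and $I_j=\mathbf 1(\varepsilon^2\sum_{i\le j}p_i\le1)$. Set
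$$
\hat T=\sum_{j=1}^KI_j\left\{\frac{\hat H_j}{\hat D_j}-\frac{\int\hat H_j\,g_j(dA_j)}{\hat D_{j-1}}\right\}.\tag{1}
$$

**Continuously monitored covariates.** If $\Lambda\varepsilon>1$, set $\hat T=0$. Otherwise let $m=\lceil\Lambda/\varepsilon\rceil$ and $t_j=j/m$. Put $\hat H^+(t)=\limsup_{i\to\infty}\hat H(t+1/i)$ for $t<1$, and $\hat H^+(1)=\hat H(1)$.

Under the known law $d\hat P_0=\hat D_1\,dP_0$, the process $L$ is a Brownian motion, because $[\hat D,L]=0$. On each cell $[t_{j-1},t_j]$, take the Kunita–Watanabe decomposition
$$
X_t:=\mathbb E_{\hat P_0}\big\{\hat H^+(t_j)/\hat D_{t_j}\mid\mathscr F_t\big\}
=X_{t_{j-1}}+(\hat T_t-\hat T_{t_{j-1}})+\int_{t_{j-1}}^t\hat\zeta\cdot dL .\tag{2}
$$
Joining the cells defines a $\hat P_0$-martingale $(\hat T_t)$ with $\hat T_0=0$ and $[\hat T,L]=0$. Set $\hat T=\hat T_1$. All laws in the model are equivalent to $\hat P_0$, so this is a statistic that does not depend on $P$.

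## Appendix B. Proofs

### B.1 Four lemmas

Let $\{P_u\}$ be a finite family of laws, under each of which $Z$ is uniform and independent of the other data. Let $\bar P$ be their average. A *patched law* is obtained by cutting $[0,1]$ into finitely many equal strata and using one value of $u$ for the subjects in each stratum.

**Lemma 1 (Mixture bound).** *Suppose a class $\mathcal C$ contains $\bar P$ and all patched laws, and that $\psi=\psi_0$ at every patched law. Then, for every $n$ and every estimator,*
$$
\sup_{P\in\mathcal C}\mathbb E_P|\hat\psi-\psi(P)|\ge|\psi(\bar P)-\psi_0|/2 .
$$

*Proof.* Use $\ell$ strata and choose their labels independently and uniformly. Let $F$ be the event that the $n$ subjects fall in different strata. It has probability at least $1-n^2/\ell$, and on $F$ the averaged law of the sample agrees with $\bar P^{\otimes n}$. Twice the maximal risk is therefore at least
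$$
\mathbb E_{\bar P}\big[\{|\hat\psi-\psi_0|+|\hat\psi-\psi(\bar P)|\}\mathbf 1_F\big]\ge|\psi(\bar P)-\psi_0|(1-n^2/\ell).
$$
Let $\ell\to\infty$. ∎

For the upper bounds, define $d\hat P=\hat Q^{-1}dP_{\mathbb G}$, with expectation $\hat{\mathbb E}$. This law combines the fitted treatment mechanism with the true covariate dynamics.

**Lemma 2 (Bias bound).** *Suppose $T,\hat T\in L^2(\hat P)$ have $\hat P$-mean zero, $\hat{\mathbb E}T^2\le4$, and $\mathbb E_P(\hat Q\nu-T)=\psi$. Put $s^2=\hat{\mathbb E}(\hat T-T)^2$. Then*
$$
|\mathbb E_P\Xi-\psi|\le\sqrt2\,s\,\|\hat Q/Q-1\|_{L^2(P_{\mathbb G})},\qquad \|\Xi\|_{L^2(P)}\le6+2s .
$$

*Proof.* Since $dP/d\hat P=\hat Q/Q$,
$$
\mathbb E_P\Xi-\psi=-\hat{\mathbb E}\{(\hat Q/Q-1)(\hat T-T)\}.
$$
Apply Cauchy–Schwarz and $d\hat P/dP_{\mathbb G}\le2$. The second claim follows from $|\hat Q\nu|\le2$ and $dP/d\hat P\le4$. ∎

The next two lemmas concern $\mathcal M_\Delta$.

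**Lemma 3 (A bounded score).** *There are measurable functions $S_j$ of $A_1,\dots,A_j$ such that*
$$
|S_j|\le1,\qquad\int S_j\,dg_j=0,\qquad p_j/3\le\int S_j^2\,dg_j\le2p_j/3 .
$$
*If $g_j$ is atomless, $S_j$ is conditionally uniform on $[-1,1]$.*

*Proof.* Identify the space of segments with a Borel subset of $[0,1]$ and condition on the earlier segments. Let $F$ be the distribution function of $g_j$, and put
$$
a=F(A_j)-F(A_j-),\qquad S_j=F(A_j-)+F(A_j)-1 .
$$
If $\xi$ is an independent uniform variable, the distributional transform $U=F(A_j-)+\xi a$ is uniform on $[0,1]$ (Rüschendorf, 2009). Since $S_j=\mathbb E(2U-1\mid A_j)$, it has mean zero and variance $\mathbb E(1-a^2)/3$. Finally, $p_j=\mathbb E(1-a)$ and $1-a\le1-a^2\le2(1-a)$. ∎

Fix $\gamma,h,\lambda>0$. For $u\in\{-1,1\}^K$, define
$$
M_0=0,\qquad M_j=M_{j-1}+\gamma u_jS_j\,\mathbf 1(|M_{j-1}|<h),\qquad V_u=\mathbb E_{\mathbb G}M_K^2 .
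$$
This is a $\mathbb G$-martingale bounded by $h+\gamma$. Assume that $h+\gamma\le1$ and $\lambda(h+\gamma)\le1/2$. Let $P_u\in\mathcal M_\Delta$ have uniform $Z$, covariates $L(t_j)=M_j$, and mechanism $D_j=1+\lambda M_j$. Take
$$
\nu=L(1),\qquad \hat H(0)=0,\qquad \hat H(t)=L(t-)\ \ (t>0),\qquad \hat D\equiv1 .
$$
Here $\nu$ and $\hat H$ are clipped to $[-1,1]$, which changes nothing under these laws. If $d>1$, we use the first coordinate of $L$ and set the others to zero.

**Lemma 4 (Sign construction).** *Every patched law has $\psi=0$, uniform error at most $\gamma$ in $\hat H$, and weight error at most $\lambda\max_uV_u^{1/2}$. The average $\bar P$ belongs to $\mathcal M_\Delta$. It has $Q=1$, $\psi(\bar P)\ge\lambda\min_uV_u$, and uniform error at most $\gamma+2\lambda$ in $\hat H$. Moreover, with $O=\{|M_K|\ge h\}$,*
$$
V_u\ge h^2\,\mathbb G(O),\qquad V_u\ge\tfrac13\gamma^2\,\mathbb E_{\mathbb G}(N_\Delta\mathbf 1_{O^c}).\tag{3}
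$$

*Proof.* Under the target law of a patched law, $M$ is a martingale given $Z$, so $\psi=0$. For $t\in(t_{j-1},t_j]$ we have $H(t)=\mathbb E_{\mathbb G}(M_j\mid\mathscr G_t)$ and $\hat H(t)=M_{j-1}$, which differ by at most $\gamma$. Also $\hat Q/Q-1=\lambda M_K$.

To generate $\bar P$, draw $u$ uniformly and then draw the data from $P_u$. The sign $u_j$ is independent of the earlier signs and of the data through $t_{j-1}$. Given these and $u_j$, the density of $A_j$ relative to $g_j$ is
$$
1+\frac{\lambda\gamma\,u_jS_j\,\mathbf 1(|M_{j-1}|<h)}{1+\lambda M_{j-1}} .
$$
Its average over $u_j$ is one. Hence $\bar P$ has treatment kernels $g_j$, and so it lies in $\mathcal M_\Delta$ and equals its own target law. Consequently $\psi(\bar P)$ is the average over $u$ of
$$
\mathbb E_{P_u}\nu=\mathbb E_{\mathbb G}\{(1+\lambda M_K)M_K\}=\lambda V_u .
$$
Bayes' formula gives
$$
\mathbb E_{P_u}(\nu\mid\mathscr G_{t_j})=M_j+\frac{\lambda\operatorname{Var}_{\mathbb G}(M_K\mid A_1,\dots,A_j)}{1+\lambda M_j},
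$$
which is within $\gamma+2\lambda$ of $L(t_{j-1})$. Taking conditional expectations given $\mathscr G_t$, with $u$ random, proves the error bound at $\bar P$ for $t\in(t_{j-1},t_j]$. At $t=0$ the error is at most $\lambda$.

The first inequality in (3) is immediate. For the second, orthogonality of increments and Lemma 3 give
$$
V_u\ge\tfrac13\gamma^2\,\mathbb E_{\mathbb G}\sum_jp_j\mathbf 1(|M_{j-1}|<h).
$$
On $O^c$ all the indicators equal one. ∎

### B.2 Proof of Theorem 1

**Upper bound.** Let $\mathscr F_j$ contain all data through $t_j$, including $L(t_j)$. Consider the $\hat P$-martingale obtained by conditioning $\hat Q\nu$ on
$$
\mathscr G_0\subset\mathscr F_0\subset\mathscr G_{t_1}\subset\mathscr F_1\subset\dots\subset\mathscr F_K .
$$
It starts at $\psi$, is bounded by 2, and equals $H(t_j)/\hat D_j$ at $\mathscr G_{t_j}$. Let $\tau_j$ be its increment from $\mathscr F_{j-1}$ to $\mathscr G_{t_j}$, and put $T=\sum_j\tau_j$. Then $\hat{\mathbb E}T=0$ and $\hat{\mathbb E}T^2\le4$. The remaining increments are centered under the covariate kernels, which $P$ and $\hat P$ share. Hence $\mathbb E_P(\hat Q\nu-T)=\psi$.

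Let $\hat\tau_j$ be the term in braces in (1). It is $\hat H_j/\hat D_j$ minus its $\hat P$-conditional mean given $\mathscr F_{j-1}$. Since $I_j$ is $\mathscr F_{j-1}$-measurable, $\hat{\mathbb E}\hat T=0$ and
$$
s^2=\hat{\mathbb E}\sum_jI_j(\hat\tau_j-\tau_j)^2+\hat{\mathbb E}\sum_j(1-I_j)\tau_j^2 .\tag{4}
$$

Suppose $P\in\mathcal P$. Then $\hat\tau_j-\tau_j$ is the conditionally centered version of a variable bounded by $2\varepsilon$. A variance is half the mean squared difference of two independent copies. The fitted treatment kernel has density at most 4 relative to $g_j$, so two draws from it differ with probability at most $16p_j$. Therefore
$$
\hat{\mathbb E}\{(\hat\tau_j-\tau_j)^2\mid\mathscr F_{j-1}\}\le\tfrac12(4\varepsilon)^2\cdot16p_j=128\,\varepsilon^2p_j .
$$
The first term of (4) is thus at most $128\,\hat{\mathbb E}\min(1,\varepsilon^2N_\Delta)$.

The event that $j$ is the first index with $I_j=0$ belongs to $\mathscr F_{j-1}$, and $\hat{\mathbb E}(\sum_{i\ge j}\tau_i^2\mid\mathscr F_{j-1})\le4$. So the second term of (4) is at most $4\hat P(\varepsilon^2N_\Delta>1)$. Using $d\hat P/dP_{\mathbb G}\le2$, we obtain $s^2\le264\,\omega^2$.

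By Lemma 2, the bias is at most $\sqrt{528}\,\delta\omega\le23\delta\omega$ on $\mathcal P$, and it is zero whenever $Q=\hat Q$. Since $|\Xi|\le2+4K$, the sampling error tends to zero uniformly.

**Lower bound.** We may assume $\omega>0$. For $r\in[\varepsilon,1]$, put
$$
w_r^2=\mathbb E_{\mathbb G}\min(r^2,\varepsilon^2N_\Delta),
$$
and use the sign construction with $\gamma=\varepsilon/2$ and $h=r/2$. Then $|M_j|\le r$. By (3),
$$
w_r^2/4=\mathbb E_{\mathbb G}\min(h^2,\gamma^2N_\Delta)\le V_u+3V_u .
$$

For an upper bound on $V_u$, split the sum of squared increments at the first $j$ with $\varepsilon^2\sum_{i\le j}p_i>r^2$, as in (4). By Lemma 3, the earlier increments contribute at most $w_r^2/6$. The others contribute at most $r^2\,\mathbb G(\varepsilon^2N_\Delta>r^2)\le w_r^2$. Thus
$$
w_r^2/16\le V_u\le2w_r^2\qquad\text{for every }u .
$$

Choose $\lambda=\frac12\min(\delta/w_r,1/r)$. By Lemma 4, all patched laws lie in $\mathcal P$, and $\bar P\in\mathcal P^{\rm dr}$. Lemma 1 gives, for every $n$,
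$$
\mathcal R_n^{\rm dr}\ge\frac{\lambda w_r^2}{32}=\frac{w_r}{64}\min\Big(\delta,\frac{w_r}r\Big).
$$
Taking $r=1$ proves the general bound. If $N_\Delta\ge1$ is nonrandom, take $r=\omega\ge\varepsilon$, for which $w_r=r$. ∎

### B.3 Proof of Corollary 1

For part 1, Theorem 1 shows that the risk tends to zero uniformly in $\Delta$ exactly when $\sup_\Delta\omega_\Delta(\varepsilon)\to0$. This is equivalent to boundedness in probability, because
$$
\mathbb G(N_\Delta\ge\varepsilon^{-2})\le\omega_\Delta(\varepsilon)^2\le\varepsilon+\mathbb G(N_\Delta>\varepsilon^{-1}).
$$

For part 2, sufficiency follows from $\omega^2\le\varepsilon^2\mathbb E_{\mathbb G}N_\Delta$. For necessity, take $\delta=\omega/2$ when $\omega>0$. The lower bound gives $\omega\le64C\varepsilon$, that is, $\mathbb E_{\mathbb G}\min(\varepsilon^{-2},N_\Delta)\le(64C)^2$. Let $\varepsilon\to0$.

For part 3, let $C_k$ be $\varepsilon^2$ times the number of the first $k$ cells that contain a jump, and let $\tilde C_k$ be its discrete compensator under $\mathbb G$. Two continuations without jumps coincide, so $\varepsilon^2N_\Delta\le2\tilde C_K$. Let $\sigma$ be the first $k$ with $C_k\ge1$, or $K$ if there is none. Then $C_\sigma\le2\min(1,C_K)$, and
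$$
\mathbb E_{\mathbb G}\min(1,\tilde C_K)\le\mathbb E_{\mathbb G}\tilde C_\sigma+\mathbb G(\sigma<K)
=\mathbb E_{\mathbb G}C_\sigma+\mathbb G(\sigma<K)\le3\,\mathbb E_{\mathbb G}\min(1,C_K).
$$
Finally, $C_K\le\varepsilon^2J$. ∎

### B.4 Proof of Theorem 2

**Lower bounds.** Use Lemma 4 with $0<\gamma\le\varepsilon/2$ and $h=1-\gamma$. Since $N_\Delta=K$ and $V_u\le1$, (3) gives
$$
V_u\ge(1-\gamma)^2\Big(1-\frac3{\gamma^2K}\Big).
$$
With $\lambda=\delta$, the patched laws and $\bar P$ lie in $\mathcal P^{\rm dr}$. With $\lambda=\min(\delta,\varepsilon/4)$, they all lie in $\mathcal P$. In each case apply Lemma 1, let $K\to\infty$, and then let $\gamma\to0$. The resulting bound is $\lambda/2$.

**Upper bounds.** The number $\hat H(0)$ has error at most $\varepsilon$ on $\mathcal P$. The weighted mean $\mu=\mathbb E_P(\hat Q\nu)$ satisfies
$$
|\mu-\psi|=|\mathbb E_{\mathbb G}\{(\hat Q/Q-1)\nu\}|\le\delta ,
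$$
and its sample version $\mu_n$ satisfies $\mathbb E|\mu_n-\mu|\le2n^{-1/2}$. Hence $\mathcal R_\infty\le\min(\varepsilon,\delta)$.

Now let $\varepsilon\le\delta/2$, and let $\pi(\mu)$ be the point of $[\mu-\delta/2,\mu+\delta/2]$ nearest to $\hat H(0)$. If $Q=\hat Q$, then $\mu=\psi$ and the error of $\pi(\mu)$ is at most $\delta/2$. If $P\in\mathcal P$, there are three cases.

- If $\hat H(0)$ lies in the interval, the error is at most $\varepsilon$.
- If it lies above the interval, then $\psi-\delta/2\le\mu+\delta/2=\pi(\mu)\le\hat H(0)\le\psi+\varepsilon$.
- If it lies below the interval, the argument is symmetric.

Since $\pi$ is 1-Lipschitz, $\pi(\mu_n)$ has risk at most $\delta/2+2n^{-1/2}$ on $\mathcal P^{\rm dr}$. ∎

### B.5 Proof of Theorem 3

**Upper bounds.** The estimator $\hat H(0)$ gives $\mathcal R_n\le\varepsilon$. If $\Lambda\varepsilon>1$, the weighted mean $\mu_n$ gives the remaining bounds. Assume therefore that $\Lambda\varepsilon\le1$. Then $\Lambda^2\le\Lambda/\varepsilon\le m\le2\Lambda/\varepsilon$.

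*Step 1: the ideal augmentation.* We have $d\hat P=\mathcal E_1(b)\,d\hat P_0$, so $B=L-\int b\,dt$ is a $\hat P$-Brownian motion. Since $[\hat D,L]=0$, the bounded process $\hat D$ is a $P_{\mathbb G}$-martingale. Bayes' formula gives
$$
W_t:=\hat{\mathbb E}(\hat Q\nu\mid\mathscr F_t)=\mathbb E_{\mathbb G}(\nu\mid\mathscr F_t)/\hat D_t .
$$
Take the Kunita–Watanabe decomposition under $\hat P$:
$$
W_t=W_0+T_t+\int_0^t\zeta\cdot dB,\qquad [T,B]=0,\qquad \hat{\mathbb E}\Big(T_1^2+\int_0^1|\zeta|^2dt\Big)\le4 .
$$
Under $P$, the process $B$ is also a Brownian motion, and $dP/d\hat P\le4$. So the stochastic integral has $P$-mean zero. Moreover $P=P_{\mathbb G}$ on $\mathscr F_0$. Hence $\mathbb E_P(\hat Q\nu-T_1)=\mathbb E_PW_0=\psi$.

*Step 2: integrability.* The martingale $X$ in (2) is bounded. By the Burkholder–Davis–Gundy inequalities, $[\hat T]_1+\int|\hat\zeta|^2dt$ has all moments under $\hat P_0$. It is therefore $\hat P$-integrable, because $\mathcal E_1(b)\in L^2(\hat P_0)$. Since $[\hat T,L]=0$, Girsanov's theorem shows that $(\hat T_t)$ is a square-integrable $\hat P$-martingale. So Lemma 2 applies, with $s^2=\hat{\mathbb E}[\Gamma]_1$ for $\Gamma_t=\hat T_t-T_t$.

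*Step 3: an estimate on each cell.* We use the energy method for backward equations (El Karoui et al., 1997). Let $P\in\mathcal P$, and put $Y=X-W$ on $[t_{j-1},t_j]$. For $t<1$, backward martingale convergence gives $H(t+1/i)\to\mathbb E_{\mathbb G}(\nu\mid\mathscr F_t)$ almost surely. Also $H(1)=\nu$. Hence $|Y_{t_j}|\le2\varepsilon$.

The bounded process $Y$ satisfies
$$
dY=d\Gamma+(\hat\zeta-\zeta)\cdot dB+\hat\zeta\cdot b\,dt .
$$
Since $[\Gamma,B]=0$, Itô's formula gives
$$
\phi(t):=\hat{\mathbb E}\big(Y_t^2+[\Gamma]_{t_j}-[\Gamma]_t\big)
=\hat{\mathbb E}Y_{t_j}^2-\hat{\mathbb E}\int_t^{t_j}\big(|\hat\zeta-\zeta|^2+2Y\hat\zeta\cdot b\big)\,dt' .
$$
By the triangle inequality and $2xy\le x^2+y^2$,
$$
2\Lambda|Y||\hat\zeta|\le|\hat\zeta-\zeta|^2+(\Lambda^2+m)Y^2+\frac{\Lambda^2}m|\zeta|^2 .
$$
Using $\Lambda^2\le m$, we obtain
$$
\phi(t)\le a_j+2m\int_t^{t_j}\phi(t')\,dt',\qquad a_j=4\varepsilon^2+\frac{\Lambda^2}m\hat{\mathbb E}\int_{t_{j-1}}^{t_j}|\zeta|^2dt .
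$$
The cell has length $1/m$, so Gronwall's inequality yields $\phi(t_{j-1})\le e^2a_j\le8a_j$. Summing over cells,
$$
s^2\le32\big(m\varepsilon^2+\Lambda^2/m\big)\le96\,\Lambda\varepsilon .\tag{5}
$$

Lemma 2 now bounds the risk on $\mathcal P$ by a universal multiple of $\delta\sqrt{\Lambda\varepsilon}+n^{-1/2}$. If $Q=\hat Q$, the estimator is unbiased whatever $\hat H$ is. In that case the first inequality in (5) holds with 2 in place of $\varepsilon$, so the variance is bounded in terms of $m$ and $\Lambda$ alone. This proves the upper bound on $\mathcal R_\infty^{\rm dr}$.

**Lower bounds.** We use only the first coordinate of $L$ and give the others zero drift. Below, $c>0$ denotes universal constants and $\Phi$ is the standard normal distribution function. Now set
$$
\gamma=\varepsilon/2,\qquad m=\lfloor\min(\Lambda/\varepsilon,\varepsilon^{-2})\rfloor\ge1,\qquad s_k=k/m .
$$
Then
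$$
2m\gamma\le\Lambda,\qquad \omega_\Lambda/\sqrt8\le\gamma\sqrt m\le1/2 .\tag{6}
$$

*Step 1: the laws.* Since $\mathbb G$ is diffuse, taking the sign of the score in Lemma 3 gives a fair sign $S_k$ that is a function of $\bar A(s_k-\frac1{2m})$ and is independent of $\bar A(s_k-\frac3{4m})$. For $u\in\{-1,1\}^m$, put
$$
v_k=u_kS_k,\qquad \Sigma_k=v_1+\dots+v_k .
$$
Under $\mathbb G$, $\Sigma$ is a simple random walk. Let $\sigma$ be the first $k$ with $|\Sigma_k|\ge2\sqrt m$, or $m$ if there is none. Then $|\Sigma_\sigma|\le3\sqrt m$.

Fix $0<\eta\le\delta$. Define $P_u$ by
$$
b^v(t)=2m\gamma\sum_{k=1}^mv_k\mathbf 1\big(s_k-\tfrac1{2m}<t\le s_k\big),\qquad 
D_1=w(v):=1+\frac{\eta\,\Sigma_\sigma}{3\sqrt m}.
$$
The drift is predictable and bounded by $\Lambda$. The martingale $D_t=\mathbb E_{P_0}(D_1\mid\mathscr F_t)$ starts at one and stays within $\eta$ of one. It depends only on $(Z,A)$, so $[D,L]=0$. The same holds for every patched law. These laws therefore lie in $\mathcal M_\Lambda$, and the fit $\hat D\equiv1$ has weight error at most $\delta$.

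*Step 2: the fitted process.* Take $\nu=\Phi(L(1))$. Under the target law of a patched law, $B$ is independent of $(Z,A)$ and $L(1)=B(1)+\gamma\Sigma_m$. By symmetry, $\psi=1/2$.

Put $\hat H(0)=1/2$. For $t\in(s_{k-1},s_k]$, put $\hat H(t)=h_t(L(t))$, where
$$
h_t(l)=\mathbb E_{\mathbb G}\,\Phi\big\{l+B(1)-B(t)+\gamma(\Sigma_m-\Sigma_k)\big\}.
$$
This function does not depend on $u$. The random terms inside $\Phi$ are independent of $\mathscr G_t$, and the only part of $L(1)$ that has been omitted is $\int_t^{s_k}b^v$, which is at most $\gamma$ in absolute value. Since $\Phi$ is $\frac12$-Lipschitz, $|\hat H(t)-H(t)|\le\gamma/2$. All patched laws thus lie in $\mathcal P$.

*Step 3: the average law.* For a fixed treatment path, $u\mapsto v$ is a bijection. Hence
$$
\frac{d\bar P}{dP_0}=2^{-m}\sum_{v\in\{-1,1\}^m}w(v)\,\mathcal E_1(b^v).\tag{7}
$$
The coefficients $2^{-m}w(v)$ are positive and sum to one. Itô's formula shows that (7) equals $\mathcal E_1(\bar b)$, where
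$$
\bar b(t)=\frac{\sum_vw(v)\mathcal E_t(b^v)\,b^v(t)}{\sum_vw(v)\mathcal E_t(b^v)},\qquad|\bar b|\le\Lambda .
$$
So $\bar P\in\mathcal M_\Lambda$, with $Q=1$.

*Step 4: separation.* Put $f(x)=\mathbb E_{\mathbb G}\Phi(B(1)+\gamma x)=\Phi(\gamma x/\sqrt2)$. Since $\bar P$ is its own target law,
$$
\psi(\bar P)-\tfrac12=\frac\eta{3\sqrt m}\,\mathbb E_{\mathbb G}\{\Sigma_\sigma f(\Sigma_m)\}.
$$
Write $\Sigma_\sigma=\sum_kv_k\mathbf 1(\sigma\ge k)$ and average over $v_k$ in the $k$th term. This gives
$$
\mathbb E_{\mathbb G}\{\Sigma_\sigma f(\Sigma_m)\}
=\tfrac12\sum_{k=1}^m\mathbb E_{\mathbb G}\big[\mathbf 1(\sigma\ge k)\{f(\Sigma_m-v_k+1)-f(\Sigma_m-v_k-1)\}\big].
$$
Every integrand is nonnegative. By Kolmogorov's inequality, $\max_k|\Sigma_k|<2\sqrt m$ with probability at least $3/4$. On that event $\sigma=m$ and the arguments of $f$ lie in $[-4\sqrt m,4\sqrt m]$, where $f'\ge c\gamma$ by (6). Therefore
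$$
\psi(\bar P)-\tfrac12\ge c\,\eta\gamma\sqrt m .\tag{8}
$$
Taking $\eta=\delta$ and applying Lemma 1 gives $\mathcal R_n^{\rm dr}\ge c\,\delta\omega_\Lambda$ for every $n$.

*Step 5: placing $\bar P$ in $\mathcal P$.* Let $H_u$ be the g-computation process of $P_u$. With moments taken under the target law of $P_u$,
$$
\mathbb E_{P_u}(\nu\mid\mathscr G_t)=H_u(t)+\frac{\operatorname{Cov}_{\mathbb G}(D_1,\nu\mid\mathscr G_t)}{\mathbb E_{\mathbb G}(D_1\mid\mathscr G_t)} .
$$
Since $D_1$ is a function of $A$, we may replace $\nu$ in the covariance by $\mathbb E_{\mathbb G}(\nu\mid\mathscr G_t,\bar A(1))$. Given $\mathscr G_t$, this is a $\frac12$-Lipschitz function of $\int_t^1b^v$, whose conditional second moment is at most $\gamma^2m$. So the covariance is at most $\eta\gamma\sqrt m/2$ in absolute value. The denominator is at least $1/2$.

The g-computation process $\bar H(t)$ of $\bar P$ is the posterior average over $u$ of $\mathbb E_{P_u}(\nu\mid\mathscr G_t)$. It follows that
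$$
|\bar H(t)-\hat H(t)|\le\gamma/2+\eta\gamma\sqrt m .
$$
For $\eta=\min(\delta,m^{-1/2})$ this is at most $\varepsilon$, so $\bar P\in\mathcal P$. Lemma 1, (6) and (8) give
$$
\mathcal R_n\ge c\min(\delta\omega_\Lambda,\varepsilon).
$$

*Step 6: sampling error.* Keep $\nu$ and take $D\equiv\hat D\equiv1$. Compare the constant drifts $0$ and $\beta=\min(\varepsilon,n^{-1/2})$, and let $\hat H$ be the g-computation process for drift zero. Its error under the other law is at most $\beta/2$, so both laws lie in $\mathcal P$. Their targets differ by at least $c\beta$.

The Kullback–Leibler divergence between the two sample laws is $n\beta^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two-point bound gives $\mathcal R_n\ge c\min(\varepsilon,n^{-1/2})$. Together with Step 5, this proves the theorem. ∎

### B.6 Causal validity of the lower-bound laws

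In the notation of Ying (2025), regard $Z$ as part of $L(0)$, keep all paths constant after time one, and set the death and censoring times to infinity.

For the patched laws of Lemma 4, take $L_{\bar a}(t_j)=M_j(Z,\bar a)$. For those of Appendix B.5, take $L_{\bar a}(t)=B(t)+\int_0^tb^{v(Z,\bar a)}(s)\,ds$.

For the average law in Lemma 4, generate the covariates from their kernels using uniform variables independent of $A$. For the average law (7) and the two laws in Step 6, $L$ is independent of $A$, and we take $L_{\bar a}=L$.

In every case the potential outcomes are non-anticipating and consistent, and they are jointly independent of $A$ given $Z$. The observed covariate history through time $t$ is a function of $\bar A(t)$ and the potential outcomes. Hence future treatment remains independent of the potential outcomes given the observed history, which is conditional randomization with zero error.

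Finally, the counterfactual law under $\mathbb G$ is $P_{\mathbb G}$, which is equivalent to $P$. So positivity holds and $\psi(P)$ is the causal mean. ∎
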